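\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\alg}{\mathcal{G}}

\title{Conformal, Rotary, Folded:\\ The Worst-Case Precision of Distance-Based Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Euclidean, conformal, and improved projective geometric algebra transformers obtain squared distances from a dot product. We determine how much precision such attention needs when each logit may incur any error allowed by the standard floating-point bound. In this worst-case model, geometric algebra transformers need $2\log_2R\pm O(1)$ significant bits to detect close pairs among unit-separated points in a ball of radius $R$. The lower bound holds for every algebra, depth, width, and number of heads, and one conformal head attains it. If the attention weights need only be invariant up to a fixed small error, far fewer bits suffice. For each fixed head dimension $m\ge4$, we construct a head that approximates Gaussian attention up to a radius with $R^3\asymp(E\,2^{b/2})^{m-1}$, where the number $b$ of significant bits is large and $E\ge2b$ is the largest exponent. We prove that no head of that dimension does better in the same model, up to a constant factor.
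\end{abstract}

\section{INTRODUCTION}

Large scenes contain small details. A model of an artery or a star cluster has to relate objects whose separation is a tiny fraction of the size of the system.

The Geometric Algebra Transformer (GATr) of \citet{gatr} handles large systems by computing all interactions with dot-product attention. \citet{dehaan} extended it to arbitrary geometric algebras and asked which variants can attend by distance. They showed that the plain projective model cannot, while the Euclidean, conformal, and improved projective models (E-GATr, C-GATr, and iP-GATr) can. All three rely on a form of the identity
\begin{equation}
(|x|^2,\,2x,\,1)\cdot(-1,\,y,\,-|y|^2)=-|x-y|^2 .
\label{eq:conformal}
\end{equation}
That comparison assumes exact arithmetic. For neighbours at distance $R$ from the origin, Eq.~\eqref{eq:conformal} cancels terms of size $R^2$. It therefore uses $2\log_2R$ bits, twice as many as it takes to store a coordinate. One might hope to avoid this with another algebra, more channels, or several layers that narrow down a neighbourhood step by step.

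We show that, under worst-case rounding of the logits, none of these helps. With $b$ significant bits, there is a family of configurations of $O(2^{b/2})$ points, ranging from tight binaries to evenly spaced bodies, that a geometric algebra transformer of any size can fail to tell apart (Theorem~\ref{thm:blind}). For a single equivariant head of fixed dimension, the same threshold holds under actual rounding of the keys (Proposition~\ref{prop:head}).

We then find the optimum among all dot-product heads in the worst-case model (Theorem~\ref{thm:law}). It is attained by folding 3D space into a cube of higher dimension and storing the folded coordinates partly in the floating-point exponents. The resulting attention weights are invariant up to any prescribed error, though not exactly. With the five coordinates of a conformal point, $\frac32\log_2R+O(1)$ significant bits suffice, and with seven coordinates, $\log_2R+O(1)$.

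\section{ATTENTION IN FINITE PRECISION}
\label{sec:model}

\paragraph{Scenes}
A \emph{scene of radius $R$} is a finite subset of the ball $\{x\in\R^3:|x|\le R\}$ whose points, or tokens, have pairwise distances at least $1$. We assume $R\ge1$. The letters $c,C$ denote positive constants that may change between occurrences.

\paragraph{Rounding}
Consider a binary format with $b\ge1$ significant bits, normal magnitudes from $2^{-E}$ to $2^E$ for an integer $E\ge1$, and gradual underflow. Put
\[
u=2^{-b},\qquad [z]=|z|+2^{-E}.
\]
Storing a number $z$ causes an error of up to $u[z]$. For \texttt{bfloat16}, $b=8$ and $E\approx127$.

A \emph{head of dimension $m$} assigns to each token a query $q_x$ and a key $k_x$ in $[-2^E,2^E]^m$. Any temperature is absorbed in the query. We call the computed logits $s_{xy}$ \emph{admissible} if
\begin{equation}
|s_{xy}-q_x\cdot k_y|\le u\Big(1+\sum_{i=1}^m[q_{x,i}]\,[k_{y,i}]\Big).
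\label{eq:model}
\end{equation}
Up to a factor $O(m)$ in $u$, this is the usual error bound for a floating-point dot product \citep{higham}. The term $1$ accounts for a relative error in the exponential. The attention weights are $a_{xy}=e^{s_{xy}}/\sum_{y'}e^{s_{xy'}}$.

A network must be correct for all admissible logits. Everything else is treated as exact. This makes our lower bounds stronger. For our constructions, it means that queries and keys are evaluated accurately from the positions before they are rounded.

\paragraph{Geometric algebra transformers}
Let $\rho(\alpha)$ denote the action of the rotation by $\alpha$ about the $e_3$ axis. Coordinates on a representation have \emph{frequency at most $J$} if $\rho(\alpha)$ is block diagonal, and each block is either $1$ or a planar rotation by $j\alpha$ with $1\le j\le J$. Real spherical harmonics of degree at most $J$ are an example.

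In any algebra $\alg(p,q,r)$ containing the Euclidean vectors $e_1,e_2,e_3$, the blade coordinates have frequency at most $1$. Indeed, if the basis blade $e_S$ involves neither $e_1$ nor $e_2$, then $e_S$ and $e_{12}e_S$ are fixed, while $e_1e_S$ and $e_2e_S$ rotate into each other. The Gram matrix of the algebra's inner product commutes with $\rho$ and can be absorbed in the query.

By a \emph{geometric algebra transformer} we mean any network of the following form. It embeds each position equivariantly, and then alternates equivariant tokenwise maps with softmax attention over all tokens. Queries, keys, and values are equivariant tokenwise functions with coordinates of frequency at most $1$, and $\rho$ acts in the same way on queries and keys. Residual connections are allowed. The depth, width, number of heads, and tokenwise maps are arbitrary, and only equivariance under $\rho$ is required.

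This covers the four variants of \citet{dehaan} on the configurations used in Theorem~\ref{thm:blind}. There the mean of the embedded inputs is fixed by $\rho$ and is the same for all configurations. Centering the inputs, or using their mean as a reference for the join, thus changes nothing in the argument.

\paragraph{Tasks}
For whole networks we use the \emph{contact problem}. At each token, the output must be $1$ if another token lies within distance $2$, and $0$ if no other token lies within distance $10$.

For single heads we use a weak requirement in lower bounds and a strong one in constructions. A head \emph{resolves} a scene if $s_{xx}>s_{xy}$ for all $x\ne y$ and all admissible logits. It is \emph{$\varepsilon$-accurate} on the scene if, for all $x$ and all admissible logits,
\begin{equation}
\sum_y\big|e^{s_{xy}-s_{xx}}-e^{-|x-y|^2}\big|\le\varepsilon .
\label{eq:accurate}
\end{equation}
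Each row of attention weights is then within $2\varepsilon$ in $\ell^1$ of the Gaussian weights given by Eq.~\eqref{eq:conformal}, which are $\mathrm E(3)$-invariant. Since $e^{-1}+\frac12<1$, a $\frac12$-accurate head resolves the scene.

\section{THE LIMITS OF EQUIVARIANT ATTENTION}

\subsection{Transformers of any depth and width}

Fix a circle of radius $R$ about the origin in the $e_1e_2$ plane, and let $\delta=2\pi/N$. For $0<\varphi<\delta$, let $X_\varphi$ consist of the $2N$ points at angles $j\delta$ and $j\delta+\varphi$, for $0\le j<N$. Small $\varphi$ gives $N$ binaries, and $\varphi=\delta/2$ gives evenly spaced points.

\begin{theorem}
\label{thm:blind}
There is an absolute constant $C_0$ with the following property. Fix $R$, an integer $N\ge C_02^{b/2}$, and a geometric algebra transformer. There is a feature $h$ such that, for every $\varphi\in(0,\delta)$, some admissible choice of logits makes the network output $\rho(\alpha)h$ at each token of $X_\varphi$, where $\alpha$ is the angle of that token.
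\end{theorem}

The proof ignores overflow, which would only be a further way to fail. It rests on a lemma stating that rounding errors can erase the offset of a polygon exactly, however sharp the attention is. Because nothing of the offset remains, later layers have nothing to amplify.

\begin{lemma}
\label{lem:erase}
There is an absolute constant $C_0$ such that, for every $N\ge C_0u^{-1/2}$ and $\kappa\ge0$, some $\mu\in\R^3$ has the following property. For every $\theta_0$, writing $\theta_j=\theta_0+j\delta$, there are numbers $0\le\zeta_j\le u(1+\kappa|\cos\theta_j|)$ with
\[
\sum_{j=0}^{N-1}e^{\kappa\cos\theta_j+\zeta_j}\,(1,\cos\theta_j,\sin\theta_j)=\mu .
\]
\end{lemma}

\begin{proof}[Proof sketch]
If $u(1+\kappa)\le1$, the sum without errors matches the corresponding integral to relative accuracy $\delta^2(1+\kappa)$. This is below the error $u(1+\kappa)$ available near the peak. Otherwise, we can raise the weights of about $\sqrt u/\delta$ tokens by a constant fraction of the peak weight, which outweighs the dependence on $\theta_0$. In both cases a well-conditioned $3\times3$ system gives an exact correction. Appendix~\ref{app:erase} has the full proof.
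\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
We maintain the claim that the feature at angle $\alpha$ is $\rho(\alpha)h$, with $h$ independent of the token and of $\varphi$. It holds at the input, and equivariant tokenwise maps preserve it.

Consider a head. Its queries, keys, and values are $\rho(\alpha)q$, $\rho(\alpha)k$, and $\rho(\alpha)v$, with $q,k,v$ independent of $\varphi$. The exact logit from angle $\alpha$ to angle $\alpha'$ therefore has the form
\[
s_0+\kappa\cos\theta,\qquad \theta=\alpha'-\alpha-\psi,
\]
where $s_0$, $\kappa\ge0$, and $\psi$ depend only on $q$ and $k$. The term $\kappa\cos\theta$ is the sum of the coordinate products over the rotating blocks. Hence Eq.~\eqref{eq:model} allows every error of size at most $u(1+\kappa|\cos\theta|)$.

For each query, apply Lemma~\ref{lem:erase} separately to the two $N$-gons that make up $X_\varphi$. With $W_y=e^{\kappa\cos\theta_y+\zeta_y}$, the head returns
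\[
\rho(\alpha)\,\rho(\psi)\,\frac{\sum_yW_y\,\rho(\theta_y)}{\sum_yW_y}\,v .
\]
On the values, the entries of $\rho(\theta)$ are linear combinations of $1$, $\cos\theta$, and $\sin\theta$. The fraction is thus determined by $\mu$, and depends on neither $\alpha$ nor $\varphi$. Doing this in every head preserves the claim.
\end{proof}

\begin{corollary}
\label{cor:contact}
A geometric algebra transformer that solves the contact problem on all scenes of radius $R$, for all admissible logits, requires $b\ge2\log_2R-C$. Conversely, one head suffices if $b\ge2\log_2R+C$ and $E\ge2b$. Here $C$ is an absolute constant.
\end{corollary}

\begin{proof}
Take $N=\lceil C_02^{b/2}\rceil$, and suppose that $2R\sin(\delta/4)>10$. Then $X_{\delta/2}$ is a scene on which the output at angle $0$ must be $0$. Choose $\varphi<\delta/2$ with $2R\sin(\varphi/2)=1$. Then $X_\varphi$ is a scene on which that output must be $1$. This contradicts Theorem~\ref{thm:blind}, so $R=O(2^{b/2})$.

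For the converse, use Eq.~\eqref{eq:conformal} with values $(y,|y|^2)$. Nothing overflows, and the logit errors are $O(uR^2)$, hence at most $1$ when $C$ is large. A tokenwise map recovers $T_x=\sum_ya_{xy}|x-y|^2$. At most $(2j+3)^3$ tokens lie within distance $j+1$ of $x$, so
\begin{equation}
\sum_ye^{-|x-y|^2}<80,\qquad
\sum_{y:\,|x-y|\ge10}|x-y|^2e^{-|x-y|^2}<10^{-30}.
\label{eq:gauss}
\end{equation}
Thus $T_x\ge e^{-6}/80$ when the output must be $1$, and $T_x\le e^2\,10^{-30}$ when it must be $0$. A threshold separates the two cases.
\end{proof}

\subsection{Other representations and actual rounding}

For a single head, the obstruction extends beyond geometric algebras. It also survives when the errors come from an actual rounding rule and the dot product is accumulated exactly.

\begin{prop}
\label{prop:head}
Let the keys be any permutation- and $\mathrm{SO}(3)$-equivariant function of the whole input, with values in an $m$-dimensional representation. Let the queries be arbitrary. Take as input a regular $N$-gon about the origin in the $e_1e_2$ plane.
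\begin{enumerate}
\item[(1)] If the key coordinates have frequency at most $J$, with $J\ge1$, and $N\ge\pi J\sqrt{2/u}$, then the head does not resolve the polygon.
\item[(2)] In any basis, round each key coordinate up or down to an adjacent floating-point number, by any rule. If $N\ge C_m2^{b/2}$, where $C_m$ depends only on $m$, then the rounded key of some token is exactly the midpoint of the rounded keys of two others. With exact accumulation, no query strictly prefers that token to both.
\end{enumerate}
\end{prop}

For multivector keys in \texttt{bfloat16}, part (1) applies from $N=72$ on, for any number of channels.

\begin{proof}
By equivariance, the keys are $k(j\delta)$, where $k(\theta)=\rho(\theta)k(0)$.

(1) Each coordinate of $\frac12(k(\delta)+k(-\delta))$ is the same coordinate of $k(0)$ times $\cos(j\delta)$, for some $0\le j\le J$. We have $1-\cos(j\delta)\le J^2\delta^2/2\le u$. It is therefore admissible for the token's own logit to be the average of the exact logits of its two neighbours.

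(2) All constants here depend only on $m$. Each coordinate $k_i$ is a trigonometric polynomial of degree at most $m$. Discard those that vanish identically, and put $M_i=\max|k_i|$. A product of nonzero trigonometric polynomials is nonzero. By compactness, $\prod_i|k_i|/M_i\ge c$ at some angle. By Bernstein's inequality $|k_i'|\le mM_i$, there is then an arc of length at least $c$ on which $|k_i|\ge cM_i$ for all $i$.

Let $h_i$ be the floating-point spacing at the smallest value of $|k_i|$ on this arc. Then $h_i\ge cuM_i$. On the arc, the rounded values of $k_i$ are integer multiples of $h_i$, and the rounding errors are at most $Ch_i$. Colour each token by recording, for every $i$, the half-open interval of length $h_i/4$ that contains its error. The number of colours is bounded. By van der Waerden's theorem, there is a $W=W(m)$ such that any $W$ consecutive tokens on the arc include three of one colour, with indices $j-t,j,j+t$ and $t\ge1$.

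For large $C_m$ the arc contains $W$ tokens. Along the progression, the second difference of the errors in coordinate $i$ is less than $h_i/2$ in absolute value. That of the exact keys is at most $(mW\delta)^2M_i$, which is also less than $h_i/2$ for large $C_m$. The second difference of the rounded keys is a multiple of $h_i$, so it is zero.
\end{proof}

\section{FOLDED ATTENTION}

\subsection{The optimal range of a head}

We now drop exact equivariance and ask only for Eq.~\eqref{eq:accurate}.

\begin{theorem}
\label{thm:law}
Fix $m\ge4$ and $0<\varepsilon\le\frac12$. There are positive constants $b_0(m,\varepsilon)$, $c(m,\varepsilon)$, and $C(m)$ such that the following hold in the model of Eq.~\eqref{eq:model}.
\begin{enumerate}
\item[(1)] Suppose that $b\ge b_0$, $E\ge2b$, and $R^3\le c\,(E\,2^{b/2})^{m-1}$. Then there is a head of dimension $m$ that is $\varepsilon$-accurate on every scene of radius $R$. Its query and key are continuous functions of the token's position alone.
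\item[(2)] For any $b$ and $E$, no head of dimension $m$ resolves a scene with more than $C\,(E\,2^{b/2})^{m-1}$ tokens, even if its queries and keys are chosen for that scene.
\end{enumerate}
\end{theorem}

The integer points of the ball form a scene with $\Theta(R^3)$ tokens, so the two parts match. In the regime of part (1), the largest attainable radius satisfies
\[
b+2\log_2E=\frac{6}{m-1}\log_2R+O_{m,\varepsilon}(1).
\]
An additional exponent bit doubles $E$, and so is worth two significant bits.

\subsection{Constructing the head}
\label{sec:construct}

The construction has two ingredients. Let $n=m-1$.

\paragraph{Using the exponent}
Choose a regular simplex $v_1,\dots,v_m\in\R^n$ with $\sum_iv_i=0$ and $\sum_iv_iv_i^T=2I$. Then $|v_i|^2\le2$. Given a length $\ell$ and a map $\Phi$ from the ball to $\R^n$, set
\begin{equation}
q_{x,i}=-\ell\,e^{v_i\cdot\Phi(x)/\ell},\qquad
k_{y,i}=\ell\,e^{-v_i\cdot\Phi(y)/\ell}.
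\label{eq:head}
\end{equation}
The exact logit is $-m\ell^2-D(\Phi(x)-\Phi(y))$, where
\[
D(z)=\ell^2\sum_i\big(e^{v_i\cdot z/\ell}-1\big).
\]
For $|z|\le\ell$, Taylor expansion gives $D(z)=|z|^2+O(|z|^3/\ell)$. The softmax ignores the constant $m\ell^2$. For nearby tokens the rounding error is about $um\ell^2$, wherever they are. We can therefore take $\ell\asymp2^{b/2}$, and let $\Phi$ range over a cube of side $L\asymp E\ell$ before anything overflows. For $m=4$, the identity can serve as $\Phi$, and the exact logits are then translation invariant.

\paragraph{Folding space}
For $m>4$, we use the whole volume of the cube. Gaussian attention only needs short distances to be accurate and long distances to stay long. Write $d_r(x,y)=\min(|x-y|,r)$. A map $\Phi$ has \emph{distortion $\eta$ at scale $r$} if, for all $x,y$ in its domain,
\[
e^{-\eta}\,d_r(x,y)\le d_r(\Phi(x),\Phi(y))\le e^{\eta}\,d_r(x,y).
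\]

\begin{lemma}
\label{lem:fold}
Let $n\ge3$, $r>0$, $0<\eta\le1$, $\Gamma=112/\eta$, and $L\ge r\Gamma^3$. A cube in $\R^3$ of volume $L^n/(r\Gamma^3)^{n-3}$ can be mapped into a cube in $\R^n$ of side $L$ with distortion $3(n-3)\eta$ at scale $r$.
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:law}]
For (1), insert the map of Lemma~\ref{lem:fold} in Eq.~\eqref{eq:head}. Nearby tokens receive nearly the right logits. The folded scene is still separated, so distant tokens have small total weight, however many there are.

For (2), the keys of a resolved scene are in convex position. They can occupy only $O(E^{m-1})$ of the boxes on which all signs and exponents are constant. Within a box, rounding forces a margin of order $u$, which leaves room for $O(u^{-(m-1)/2})$ keys. Complete proofs of the lemma and both parts are in Appendices~\ref{app:fold} and~\ref{app:capacity}.
\end{proof}

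One folded head also solves the contact problem. Use the values $(\cos y_i,\sin y_i)_{i=1}^3$, from which a tokenwise map computes
\[
\sum_ya_{xy}\sum_{i=1}^3\big(1-\cos(x_i-y_i)\big).
\]
The inner sum lies in $[0,6]$, vanishes at $y=x$, and is at least $\frac15$ when $1\le|x-y|\le2$. By Eq.~\eqref{eq:gauss}, a threshold works once $\varepsilon$ is a small enough absolute constant. With $E\ge2b$, this takes at most $\frac6{m-1}\log_2R+O_m(1)$ significant bits. For $m\ge5$ and large $R$, that is below the lower bound of Corollary~\ref{cor:contact}.

\subsection{Comparison with rotary encodings}

Rotary encodings \citep{rope} avoid large coordinates altogether. For tokens of identical content, a rotary head of dimension $m$ has sinusoidal keys with $p=m/2$ frequencies. Such a head reaches at most about half of the optimal exponent when $m$ is large.

\begin{prop}
\label{prop:rotary}
Suppose that every key coordinate has the form $c_i\cos(\omega_i\cdot y+\phi_i)$, where the $\omega_i\in\R^3$ take at most $p$ distinct values. If the head resolves all scenes of radius $R$, then $R^3\le C_p\,(2^{b/2})^p$.
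\end{prop}

\begin{proof}
Suppose that the ball of radius $R/2$ contains more than $\lceil2\pi/\sqrt{2u}\rceil^p$ integer points. By the pigeonhole principle, two of them have a difference $y$ for which every $\omega_i\cdot y$ is within $\sqrt{2u}$ of $2\pi\Z$. In the scene $\{-y,0,y\}$, the average of the two outer keys has coordinates $k_{0,i}\cos(\omega_i\cdot y)$, and $1-\cos(\omega_i\cdot y)\le u$. As in Proposition~\ref{prop:head}(1), the scene is not resolved.
\end{proof}

\section{RELATED WORK}

\paragraph{Expressivity of equivariant networks}
The closest work is the analysis of distance-based attention by \citet{dehaan}, which we make quantitative. \citet{joshi} use rotationally symmetric inputs to show that low-order features cannot identify an orientation. \citet{polat} discuss the absence of higher angular orders from multivectors. Those limitations are present in exact arithmetic. Theorem~\ref{thm:blind} also uses symmetric inputs, but concerns a local invariant that one head computes easily at high precision.

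\paragraph{Precision in attention}
The \citet{mackey} preprint computes how rounding errors grow with translation for particular encodings, and observes that unitary encodings have uniformly bounded error. \citet{bdeir} analyse the related cancellation in the Lorentzian inner product of hyperbolic transformers. These are analyses of given formulas, whereas Theorems~\ref{thm:blind} and~\ref{thm:law}(2) range over all networks or heads of a class. \citet{chakrabarti} prove sharp precision trade-offs for a discrete equality task by communication complexity. We know of no earlier matching bounds for distance-based attention.

\paragraph{Techniques}
Trading dimension for noise tolerance by folding a signal space goes back at least to \citet{shannon}. Snaking one box into another is a standard device in metric geometry, see \citet{guth}. We use it with wide turns to keep the distortion small. Real exponential factors in queries and keys appear in \citet{xpos}, where they produce decay along a sequence. The packing argument within one box in Appendix~\ref{app:capacity} is the one used for convex approximation by \citet{dudley} and \citet{bronshtein}.

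\section{CONCLUSION}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Model & Task & Largest radius\\
\midrule
Geometric algebra transformer, any size & contact problem & $\Theta(2^{b/2})$\\
One equivariant head, frequency at most $J$ & resolving scenes & $O(J\,2^{b/2})$\\
One rotary head, dimension $m$ & resolving scenes & $O(2^{bm/12})$\\
Best head of dimension $m\ge4$ & resolving, or $\varepsilon$-accuracy & $\Theta\big(E^{(m-1)/3}\,2^{b(m-1)/6}\big)$\\
\bottomrule
\end{tabular}
\caption{Range under worst-case logit errors, for large $b$ and $E\ge2b$. The constants in the first two rows are absolute. The others depend on $m$, and in the last row on $\varepsilon$.}
\label{tbl:summary}
\end{table}

Under worst-case rounding of the logits, the conformal formula is optimal among geometric algebra transformers for detecting close pairs, up to a constant number of bits. It is far from optimal among heads whose weights are only approximately invariant. Table~\ref{tbl:summary} collects the bounds.

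These results have limits. Apart from Proposition~\ref{prop:head}(2), the lower bounds concern the error model of Eq.~\eqref{eq:model}. They do not exclude gains from averaging random errors over many channels, or from keys designed to be exactly representable. The constants in the folding construction are large, and we have not tested it experimentally. Finally, the obstruction applies to every algebra, so it is separate from the normalization problems that led \citet{dehaan} to train only C-GATr at higher precision.

\appendix
\section*{APPENDIX}

\section{ERASING THE OFFSET OF A POLYGON}
\label{app:erase}

\begin{proof}[Proof of Lemma~\ref{lem:erase}]
All constants in this proof are absolute. Angles are taken in $[-\pi,\pi)$. By choosing $C_0$ large, we can make $\delta/\sqrt u\le1$ as small as we wish. Define
\[
\lambda=\sqrt{1+\kappa},\qquad \tau=u\lambda^2,\qquad
\sigma=\tfrac12\max(\lambda^{-1},\sqrt u),\qquad A=\tfrac14\min(\tau,1),
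\]
and
\[
I=[-\sigma,\sigma],\qquad w(\theta)=e^{\kappa(\cos\theta-1)},\qquad
p(\theta)=\Big(1,\ \frac{\sin\theta}{\sigma},\ \frac{1-\cos\theta}{\sigma^2}\Big)^T.
\]
The entries of $p$ span the same space as $1,\cos\theta,\sin\theta$. It suffices to find weights $W_j$ for which $\zeta_j=\log(W_j/w(\theta_j))$ lies in the required range and $\sum_jW_jp(\theta_j)$ does not depend on $\theta_0$.

\emph{Step 1: the available perturbations.}
We claim that at any $\theta\in I$, we may add any number in $[0,2A]$ to $w(\theta)$. Since $\sigma\le\frac12$, we have $\cos\theta\ge\frac78$, so $u(1+\kappa|\cos\theta|)\ge\frac78\tau$. Also,
\[
-\log w(\theta)\le\kappa\sigma^2/2\le\max(1,\tau)/8 .
\]
If $\tau\le1$, the logarithm of the weight grows by at most $\frac12\tau e^{1/8}\le\frac78\tau$. If $\tau\ge1$, it grows by at most $\log(1+\frac12e^{\tau/8})\le\frac\tau8+\log\frac32\le\frac78\tau$. This proves the claim.

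\emph{Step 2: the defect.}
For a periodic function $g$, compare $g(\theta_j)$ with the mean of $g$ over the cell of length $\delta$ centered at $\theta_j$. Summing over $j$ shows that
\[
\Big|\sum_jg(\theta_j)-\frac1\delta\int g\Big|
\]
is at most the total variation of $g$. If $g$ is $C^2$, it is also at most $\delta\int|g''|$.

We have $1-\cos\theta\ge\theta^2/5$ and $\sigma^{-1}\le2\lambda$. Hence, for $0\le i\le2$,
\[
|w^{(i)}(\theta)|\le C\lambda^i(1+\lambda|\theta|)^2e^{-\lambda^2\theta^2/5},\qquad
|p^{(i)}(\theta)|\le C\lambda^i(1+\lambda|\theta|)^2 .
\]
It follows that $\int|(wp)'|\le C$ and $\int|(wp)''|\le C\lambda$. On $I$ we have $|p|\le2$ and $|p'|\le2/\sigma$, so $1_Ip$ and $1_Ipp^T$ have total variation at most $C$.

Put $f=(w+A1_I)p$ and $\Delta=\delta^{-1}\int f-\sum_jf(\theta_j)$. The estimates above give
\[
|\Delta|\le C\big(\min(1,\delta\lambda)+A\big).
\]
If $\tau\le1$, then $A\sigma=u\lambda/8$. If $\tau\ge1$, then $A\sigma=\sqrt u/8$. In both cases $\sigma\ge\sqrt u/2$, and we obtain
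\begin{equation}
\frac{\delta\,|\Delta|}{A\sigma}\le C\,\frac{\delta}{\sqrt u}.
\label{eq:defect}
\end{equation}

\emph{Step 3: the correction.}
By the variation bound,
\[
G:=\frac\delta\sigma\sum_{\theta_j\in I}p(\theta_j)p(\theta_j)^T
=\int_{-1}^1p(\sigma t)p(\sigma t)^T\,dt+O(\delta/\sqrt u).
\]
The integral is positive definite for $0<\sigma\le\frac12$. It extends continuously to $\sigma=0$, where $p(\sigma t)$ becomes $(1,t,t^2/2)^T$, and it is positive definite there too. By compactness, $\|G^{-1}\|\le C$ once $C_0$ is large.

Let $\xi=G^{-1}\delta\Delta/(A\sigma)$. By Eq.~\eqref{eq:defect}, $|\xi|\le\frac12$ once $C_0$ is large. The weights
\[
W_j=w(\theta_j)+A\,1_I(\theta_j)\big(1+\xi\cdot p(\theta_j)\big)
\]
are then allowed by Step 1. They satisfy
\[
\sum_jW_jp(\theta_j)=\sum_jf(\theta_j)+\frac{A\sigma}{\delta}G\xi=\frac1\delta\int f ,
\]
and $f$ does not depend on $\theta_0$.
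\end{proof}

\section{CONSTRUCTING FOLDED HEADS}
\label{app:fold}

\subsection{Folding a cube}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
All distortions are at scale $r$. They add under composition. Extending a map by the identity on further coordinates preserves its distortion, because
\[
d_r\big((x,z),(y,z')\big)=\min\Big(r,\sqrt{d_r(x,y)^2+|z-z'|^2}\Big).
\]

\emph{One fold.}
Let $t\ge r$ and $\Gamma t\le B\le A$. We map $[0,A]\times[0,t]$ with distortion $\eta$ into a rectangle with sides $B$ and $\Gamma tA/B$.

Put $a=14t/\eta$, so that $8a=\Gamma t$. Take horizontal segments of length $B/2$, stacked at heights $0,2a,4a,\dots$, and join them alternately on the right and on the left by semicircles of radius $a$. Let $\gamma$ traverse the first $A$ units of this curve at unit speed, and let $\nu$ be a continuous unit normal. Define
\[
F(s,h)=\gamma(s)+h\,\nu(s).
\]
The image has width at most $B/2+2a+2t\le B$. The curve meets at most $2A/B+1\le3A/B$ segments, so the image has height at most $6aA/B+2t\le\Gamma tA/B$.

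Consider two points $(s,h)$ and $(s',h')$ with $|s-s'|\le6t$. The map $F$ is continuous and piecewise smooth, and the curvature of $\gamma$ is at most $1/a$. Between the two points, the derivative of $F$ therefore differs from the orthogonal matrix $(\gamma'(s),\nu(s))$ by at most $t/a+6t/a=\eta/2$. So their distance changes by a factor in $[1-\eta/2,1+\eta/2]\subset[e^{-\eta},e^\eta]$.

For the remaining pairs we use
\begin{equation}
|\gamma(s)-\gamma(s')|\ge\min(|s-s'|/2,\ a).
\label{eq:chord}
\end{equation}
To see this, cut the curve into rows at the midpoints of the semicircles. Along a row both coordinates are monotone, so a chord is at least $1/\sqrt2$ times its arc. Distinct rows that are not adjacent differ in height by at least $2a$. Adjacent rows lie above and below their common endpoint, and a point at arc length $l$ from that endpoint differs from it in height by at least $\min(2l/\pi,a)$. This proves Eq.~\eqref{eq:chord}.

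If $|s-s'|\ge6t$, it follows that $|F(s,h)-F(s',h')|\ge3t-2t\ge r$. Both truncated distances then equal $r$.

\emph{All folds.}
Put $g=(L/(r\Gamma^3))^{1/3}\ge1$. The given cube has side $Lg^{n-3}$. Include it in the box $[0,Lg^{n-3}]^3\times[0,r]^{n-3}$. For each of the $3(n-3)$ pairs of a long and a short side, apply one fold that divides the long side by $g$ and multiplies the short side by $\Gamma g$.

Before each fold, the short side satisfies $r\le t\le r\Gamma^2g^2$. After it, the long side $B$ is at least $L$. Thus $\Gamma t\le L\le B$, as required. At the end, the long sides equal $L$ and the short sides equal $r\Gamma^3g^3=L$.
\end{proof}

\subsection{Accuracy of the head}

\begin{proof}[Proof of Theorem~\ref{thm:law}(1)]
Constants $C$ and $O(\cdot)$ here depend only on $m$. Let $r\ge2$ and $0<\beta\le\frac18$ be parameters that will depend only on $m$ and $\varepsilon$. Set
\[
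\ell=\sqrt{\frac{\beta}{mu}},\qquad L=\frac{E\ell}{6\sqrt n},\qquad \eta=\frac{\beta}{3n}.
\]
For large $b_0$ we have $\ell\ge r$ and $L\ge r\Gamma^3$. Lemma~\ref{lem:fold} then gives a map $\Phi$ from the ball of radius $R$ to $[-L/2,L/2]^n$, with distortion $\beta$ at scale $r$, whenever
\[
(2R)^3\le L^n/(r\Gamma^3)^{n-3}.
\]
The right side is a positive constant, depending on $m,r,\beta$, times $(E\,2^{b/2})^{m-1}$. Define the head by Eq.~\eqref{eq:head}.

\emph{Rounding.}
We have $|v_i\cdot\Phi(x)|/\ell\le E/(6\sqrt2)\le\frac E4\log2$. Thus all coordinates have magnitude between $\ell2^{-E/4}$ and $\ell2^{E/4}$. Since $\ell\ge1$ and $m\ell^2\le2^b\le2^{E/2}$, no coordinate, product, or partial sum overflows or underflows.

Write $z=\Phi(x)-\Phi(y)$. All products $q_{x,i}k_{y,i}$ have the same sign, so the error allowed by Eq.~\eqref{eq:model} is at most $u(1+4m\ell^2+4D(z))$. Using $u\le\beta$, we get
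\begin{equation}
|s_{xy}-s_{xx}+D(z)|\le10\beta+4\beta D(z).
\label{eq:logit}
\end{equation}

\emph{Distant tokens.}
For large $\ell$, the Taylor estimate of Sec.~\ref{sec:construct} gives $D\ge\frac18$ on the sphere of radius $\frac12$. As $D$ is convex and $D(0)=0$, this implies $D(z)\ge|z|/4$ for $|z|\ge\frac12$.

The image of a scene under $\Phi$ is $\frac12$-separated, and $|x-y|>r/2$ implies $|z|\ge r/4$. Eq.~\eqref{eq:logit} and volume packing in $\R^n$ now give
\[
\sum_{y:\,|x-y|>r/2}e^{s_{xy}-s_{xx}}
\le e^2e^{-r/64}\sum_ye^{-|\Phi(x)-\Phi(y)|/16}\le Ce^{-r/64}.
\]
The sum of $e^{-|x-y|^2}$ over the same tokens is also at most $Ce^{-r/64}$. Choose $r$ so that these two sums add up to at most $\varepsilon/2$.

\emph{Nearby tokens.}
If $|x-y|\le r/2$, then $e^\beta|x-y|<r$, so $e^{-\beta}|x-y|\le|z|\le e^\beta|x-y|$. Eq.~\eqref{eq:logit} and the Taylor estimate give
\[
s_{xy}-s_{xx}=-|x-y|^2+O(\beta r^2+r^3/\ell).
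\]
Choose $\beta$ small, and then $b_0$ large, so that the error term is at most $\varepsilon/320$ in absolute value. By Eq.~\eqref{eq:gauss}, these tokens contribute at most $80(e^{\varepsilon/320}-1)\le\varepsilon/2$ to Eq.~\eqref{eq:accurate}.
\end{proof}

\section{COUNTING RESOLVABLE KEYS}
\label{app:capacity}

\begin{proof}[Proof of Theorem~\ref{thm:law}(2)]
Suppose that a head resolves a scene with at least two tokens. Taking $s_{xy}$ exact and lowering $s_{xx}$ admissibly shows that
\begin{equation}
q_x\cdot(k_x-k_y)>u\sum_i|q_{x,i}|\,[k_{x,i}]\qquad\text{for all }x\ne y.
\label{eq:margin}
\end{equation}
In particular, no query is zero. Only the error from storing the key $k_x$ is used here.

Partition $[-2^E,2^E]$ into the central interval $[-2^{-E},2^{-E}]$ and the intervals $\pm(2^j,2^{j+1}]$ with $-E\le j<E$. Number these $M=4E+1$ intervals in increasing order. The interval containing $z$ has length at most $2[z]$. Their products form a grid of boxes indexed by $\{1,\dots,M\}^m$.

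\emph{Few boxes are occupied.}
Fix $\chi\in\{\pm1\}^m$, and consider the tokens with $\chi_iq_{x,i}\ge0$ for all $i$. Suppose that for two of them, the box index of $k_y$ equals that of $k_x$ plus a positive multiple of $\chi$. Then $\chi_i(k_{y,i}-k_{x,i})\ge0$ for all $i$, which contradicts Eq.~\eqref{eq:margin}. So these tokens occupy at most one box on each grid line of direction $\chi$. There are at most $mM^{m-1}$ such lines. In total, at most $2^mmM^{m-1}$ boxes contain a key.

\emph{Each box holds few keys.}
Fix a box, with side lengths $l_i$. Translate and rescale each coordinate to map it into $[0,1]^m$, and let $\bar k_x$ be the images of its keys. Let $\bar q_x$ be the unit vector in the direction $(l_iq_{x,i})_i$. For distinct tokens in this box, Eq.~\eqref{eq:margin} gives
\[
\bar q_x\cdot(\bar k_x-\bar k_y)>\tfrac u2\|\bar q_x\|_1\ge\tfrac u2 .
\]
Let $K$ be the convex hull of the $\bar k_x$, and put $z_x=\bar k_x+\bar q_x$. Since $\bar k_x$ maximizes the dot product with $\bar q_x$ over $K$, the point $z_x$ is at distance exactly $1$ from $K$. Moreover,
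\[
|z_x-z_y|^2\ge4\,(\bar q_x-\bar q_y)\cdot(\bar k_x-\bar k_y)>4u .
\]
The balls of radius $\sqrt u$ around the $z_x$ are therefore disjoint. They lie in the shell of points whose distance from $K$ is between $1-\sqrt u$ and $1+\sqrt u$.

Each level set of the distance in this shell bounds a convex body inside a ball of radius $\sqrt m+2$. Surface area is monotone under inclusion of convex bodies, so by the coarea formula the shell has volume $O_m(\sqrt u)$. The box thus holds $O_m(u^{-(m-1)/2})$ keys.

Multiplying the two counts bounds the number of tokens by $C(m)\,(E\,2^{b/2})^{m-1}$.
\end{proof}

\end{document}
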